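# Dimension Equals Tree Size for Ray Concepts on Real-Valued Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistic kernel summarizes a bag of instances by finitely many numbers. We ask how many numbers a linear classifier needs when concepts compare attributes with thresholds and the attributes have unlimited precision. Our main result concerns arbitrary features. Given $r$ features on a sufficiently large grid, there is a large subgrid on which every nonzero linear classifier is, outside $r-1$ slices, a decision tree of one common shape with at most $r$ leaves.

Consequently, for every class of step functions closed under increasing rescalings of the attributes, the least dimension of a linear representation *equals* the least size of a tree shape. In particular, the sign-rank of any Boolean function composed with sufficiently large Greater-Than gadgets is exactly its decision tree size. For multi-instance box concepts in fixed dimension $d\ge2$, with bags of $m$ instances, $\Theta(m^d)$ statistics are necessary and sufficient. The lower bounds use Ramsey's theorem and make no claim about attributes of small precision.

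## 1. Introduction

One way to learn from structured examples is to turn each of them into a vector and fit a linear classifier. Whether this can succeed depends on how long the vector has to be.

Multi-instance (MI) learning began with the following problem (Dietterich et al., 1997). A molecule is a bag of conformations, and each conformation is measured along $d$ rays. The molecule is active if some conformation lies within bounds on every ray. Gärtner et al. (2002) observed that, for one bound on one ray, the extreme element of the bag carries all the information. This led them to the minimax kernel, which keeps $2d$ statistics of each bag. It leaves open what the right statistics are when several bounds interact, and how many are required.

We answer this question for attributes of unlimited precision. An optimal statistic can always be read off a decision tree, with one component for each leaf. No other construction saves even one dimension. The reason is a theorem that does not mention bags: on a suitable subgrid, any $r$ features express nothing more than trees with $r$ leaves, apart from a few exceptional slices.

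Section 2 gives the setting and reviews earlier work. Section 3 turns trees into statistics. Section 4 proves the converse and derives the equality of dimension and tree size. Section 5 applies the equality to MI box concepts, and Section 6 discusses limitations.

## 2. The Ray Setting

We write $[N]=\{1,\dots,N\}$, take labels in $\{\pm1\}$, and use logarithms to base 2.

**Definition 2.1** *Let $\mathcal H$ be a class of concepts and $0\le\epsilon<1/2$. Then $\dim_\epsilon(\mathcal H)$ is the least $r$ such that every finite set $Z$ of examples admits a map $\phi:Z\to\mathbb R^r$ with the following property. For each $h\in\mathcal H$ and each distribution $\mu$ on $Z$, some $w\in\mathbb R^r$ satisfies*
$$\mu\{z: h(z)\langle w,\phi(z)\rangle\le0\}\le\epsilon .$$

The map $\phi$ is arbitrary and may depend on $Z$. Lower bounds therefore apply to every kernel with a finite-dimensional feature space. An offset costs one additional dimension.

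The *sign-rank* of a sign matrix is the least rank of a real matrix with those signs. Thus $\dim_0(\mathcal H)$ is the supremum of the sign-ranks of the finite submatrices of $(h(z))_{h,z}$. In particular, $\dim_0$ is unchanged if examples and concepts exchange roles. For $\epsilon>0$ we obtain the approximate sign-rank of Chornomaz et al. (2025); see also Bindua et al. (2026).

**Definition 2.2** *The class $\mathcal B_{m,d}$ has as examples the bags of at most $m$ points of $\mathbb R^d$. It has one concept for each closed axis-parallel box, and a bag is positive if it meets the box.*

We call the coordinates of $\mathbb R^D$ *rays*.

**Definition 2.3** *A step function $h:\mathbb R^D\to\{\pm1\}$ is a Boolean combination of finitely many tests $z_i\ge t$. The numbers $t$ are its breakpoints. A class of step functions is scale-free if it is closed under*
$$h\mapsto h(\gamma_1(z_1),\dots,\gamma_D(z_D))$$
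*for all increasing bijections $\gamma_i:\mathbb R\to\mathbb R$.*

**Example 2.1 (Ray concepts)** Let a concept have one bound $\theta_i$ on each ray. Let it label a bag $X\subset\mathbb R^D$ by a fixed rule applied to the tests $x_i\le\theta_i$, $x\in X$. Each bag then defines a step function of $\theta$. For any limit on the bag size, these functions form a scale-free class. Its $\dim_0$ is the number of bag statistics needed to separate all the concepts.

**Earlier Work** The class $\mathcal B_{m,d}$ has VC dimension $O(d\log 2m)$ (Sabato & Tishby, 2012), but it can encode DNF formulas (Auer et al., 1998). The bound of Razborov and Sherstov (2010) for such formulas gives $\dim_0(\mathcal B_{m,m^3})\ge2^{\Omega(m)}$. For fixed $d$, we know of no earlier lower bound beyond the nearly linear ones in $m$ that shattering can give.

Limits on linear representations were studied by Ben-David et al. (2002). The usual lower bounds for explicit matrices come from shattering, monochromatic rectangles and the method of Forster (2002). Hatami et al. (2022) compare these methods, and Frick et al. (2026) develop a topological one. Bun and Juvekar (2026) review the attempts to determine the sign-rank of a composed function from its outer function. They note that no general theorem of this kind is known for constant-size gadgets and sign degree. Corollary 4.6 below is general and exact, but it uses large gadgets and a different measure, so it does not settle that question.

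The closest predecessors of our proof belong to Ramsey theory. For a single ray, Lemma 4.1 is essentially the universality theorem for vector sequences of Pór (2018); see also Bukh and Matoušek (2014). Lemma 4.2 is a form of the lexicographic Ramsey theorem of Fishburn and Graham (1993), and we prove it by the argument of Arrow (1951). The stretched grids of Bukh et al. (2011) exhibit the conclusion of Theorem 4.4 for affine features. The new step is to organize an arbitrary feature space, on any number of rays, into one tree without losing a dimension.

## 3. Statistics from Trees

**Definition 3.1** *A template $T$ is a full binary tree with a ray $i(v)$ at each inner node $v$. A $T$-tree is obtained by choosing a threshold $t_v\in[-\infty,\infty]$ at each inner node and a sign at each leaf. A point $z$ moves right at $v$ if $z_{i(v)}\ge t_v$, and left otherwise.*

*For a class $\mathcal H$ on $\mathbb R^D$, let $\operatorname{tree}_\epsilon(\mathcal H)$ be the least number of leaves of a template $T$ with the following property. For every $h\in\mathcal H$ and every finitely supported distribution, some $T$-tree has error at most $\epsilon$.*

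The next construction lets one branch outweigh the other. The same device appears in Hatami et al. (2022) and Göös et al. (2025).

**Proposition 3.2** *Every class $\mathcal H$ on $\mathbb R^D$ satisfies $\dim_\epsilon(\mathcal H)\le\operatorname{tree}_\epsilon(\mathcal H)$.*

**Proof:** Fix a template $T$ and a finite set $Z$. Replacing coordinates by their ranks, we may assume that $Z\subset[N]^D$ and that all thresholds lie in $\{\frac12,\frac32,\dots,N+\frac12\}$. This leaves finitely many $T$-trees.

For each of them, let $F_\lambda$ be the sign at leaf $\lambda$. Working upwards, put
$$F_v(z)=F_{\mathrm{left}(v)}(z)+B_v^{\,z_{i(v)}-t_v}F_{\mathrm{right}(v)}(z).$$
Choose $B_v$ so large that, for all these trees and all $z\in Z$, the term of the branch taken by $z$ has the larger absolute value. By induction, $F_v$ is nonzero and has the sign computed by the subtree at $v$.

Let $R(\lambda)$ be the set of nodes at which the path to $\lambda$ turns right. At the root we obtain $\langle w,\phi(z)\rangle$, where
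$$\phi_\lambda(z)=\prod_{v\in R(\lambda)}B_v^{\,z_{i(v)}},\qquad w_\lambda=F_\lambda\prod_{v\in R(\lambda)}B_v^{-t_v}. \tag{1}$$
The map $\phi$ depends only on $T$ and $Z$. $\square$

**Example 3.1** For ray concepts, $z$ is the vector of bounds, while the thresholds and signs depend on the bag. So the vector $w$ in (1) is a statistic of the bag. The concept $\exists x\in X:x\le\theta$ needs one node, with threshold $\min X$. This recovers the observation behind the minimax kernel.

## 4. Trees from Statistics

**Grids** A *grid of side $n$* is a product of $D$ sets of $n$ reals each. A *slice* consists of the grid points with a given value on a given ray. We write $z<z'$ if $z_i<z'_i$ for every $i$. A *$k$-chain* is a sequence $z^1<\dots<z^k$. It amounts to a choice of $k$ values on each ray.

We use the product Ramsey theorem (Graham et al., 1990, Section 5.1) in the following form.

> For all $D,k,c,n$ there is an $N$ such that every $c$-colouring of the $k$-chains of a grid of side $N$ is constant on the $k$-chains of some subgrid of side $n$.

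A *large subgrid* will mean one of any prescribed side, provided the initial grid is large enough. The initial side may depend on the numerical parameters, but not on the functions involved. After passing to a subgrid, we renumber the values on each ray as $1,2,\dots$. We write $\mathbf t=(t,\dots,t)$.

The main theorem rests on three lemmas. The first orders the features by their growth along chains.

**Lemma 4.1** *Let $\phi$ map a grid to $\mathbb R^r$. On a large subgrid there are positive functions $\alpha_1,\dots,\alpha_L$, with $0\le L\le r$, whose span contains every $\langle w,\phi\rangle$ and which satisfy*
$$\frac{\alpha_{k+1}(z')}{\alpha_k(z')}>2\,\frac{\alpha_{k+1}(z)}{\alpha_k(z)}\qquad\text{whenever } z<z' . \tag{2}$$

**Proof:** For each $k\le r+1$, colour the $k$-chains according to whether their images under $\phi$ are linearly independent. Pass to a subgrid on which these colourings are constant. If $\phi$ vanishes there, take $L=0$. Otherwise let $L$ be the largest length of an independent chain.

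Delete the lowest $L$ values on each ray. Every remaining point extends the chain $\mathbf 1<\dots<\mathbf L$, so its image lies in the span of the images of that chain. We may therefore assume that $\phi$ maps into $\mathbb R^L$.

Write $\det(z^1,\dots,z^L)$ for the determinant of the images. It is nonzero on $L$-chains. After a further use of Ramsey's theorem and a choice of orientation, it is positive on all of them.

Fix $k<L$. In an $(L+2)$-chain, call the members in positions $k,\dots,k+3$ the middle points $a<b<c<e$. Let $[x,y]$ be the determinant of the first $k-1$ members, followed by $x,y$, followed by the last $L-k-1$ members. Put
$$\chi(a,b,c,e)=\frac{[a,e]\,[b,c]}{[a,b]\,[c,e]}>0 .$$
The Plücker identity $[a,c][b,e]=[a,b][c,e]+[a,e][b,c]$ gives
$$\frac{[a,c]\,[b,e]}{[a,b]\,[c,e]}=1+\chi(a,b,c,e). \tag{3}$$

Pass to a subgrid on which the truth of $\chi>1$ is the same for all $(L+2)$-chains. For five middle points $a<b<c<d<e$ with common outer members, cancellation and (3) give
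$$\chi(a,b,c,d)\,\chi(b,c,d,e)=\frac{[a,d]\,[b,e]}{[a,b]\,[d,e]}>1 .$$
One factor exceeds 1, so $\chi>1$ on every chain. Do this for each $k<L$.

Finally, let $p_1<\dots<p_L$ be the lowest diagonal points and $q_1<\dots<q_L$ the highest. On the subgrid between them, define
$$\alpha_k(z)=\det(p_1,\dots,p_{k-1},z,q_{k+1},\dots,q_L)>0 .$$
As a linear functional on $\mathbb R^L$, this vanishes at $\phi(p_j)$ for $j<k$ but not at $\phi(p_k)$. Hence these functionals form a basis of the dual space.

With outer members $p_1,\dots,p_{k-1}$ and $q_{k+2},\dots,q_L$, we have $\alpha_{k+1}(z)=[p_k,z]$ and $\alpha_k(z)=[z,q_{k+1}]$. By (3), passing from $z$ to $z'>z$ multiplies their ratio by $1+\chi(p_k,z,z',q_{k+1})>2$. $\square$

We say that ray $i$ *leads* a function $u$ if $z_i<z'_i$ implies $u(z)<u(z')$, whatever the other coordinates are.

**Lemma 4.2** *Suppose that $u(z')>u(z)+1$ whenever $z<z'$, and let $M$ be a positive integer. On a large subgrid there is a ray $i$ such that*
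$$z_i<z'_i\quad\Longrightarrow\quad u(z')>u(z)+M .$$

**Proof:** For $A\subseteq[D]$, say that $(x,y)$ has *pattern* $A$ if $x_i>y_i$ on $A$ and $x_i<y_i$ elsewhere. Each 2-chain determines one such pair for every $A$. Colour the chain by the set of patterns for which $u(x)\ge u(y)$, and make this colouring constant.

Now each $A$ is either *winning*, meaning that $u(x)\ge u(y)$ for all pairs of pattern $A$, or *losing*, meaning that $u(x)<u(y)$ for all of them. The set $[D]$ wins and $\emptyset$ loses.

Let $A$ be a minimal winning set. Suppose that it splits into nonempty sets $A_1,A_2$, both of which then lose. Define three points by
$$(x_i,y_i,z_i)=\begin{cases}(3,1,2)& i\in A_1,\\ (2,3,1)& i\in A_2,\\ (1,2,3)& i\notin A.\end{cases}$$
The pairs $(x,y)$, $(y,z)$ and $(x,z)$ have patterns $A_1$, $A_2$ and $A$. Thus $u(x)<u(y)<u(z)\le u(x)$, which is impossible. So $A=\{i\}$ for some $i$.

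Keep only the points whose coordinates are multiples of $M+1$. Let $z,z'$ be two of them with $z_i<z'_i$. Define $x$ by $x_i=z_i+1$ and $x_j=1$ for $j\ne i$. Then $u(x)\ge u(z)$. Every coordinate of $z'-x$ is at least $M$, so the grid before thinning contains a chain of $M$ steps from $x$ to $z'$. Hence $u(z')>u(x)+M$. $\square$

The third lemma shows that functions with comparable growth have the same leading ray. This is what forces a tree.

**Lemma 4.3** *On a grid of side at least $4r+10$, let ray $i$ lead $u$ and ray $j$ lead $v$. Suppose that*
$$u(z')-u(z)\le v(z')-v(z)\le r\,\big(u(z')-u(z)\big)\qquad\text{whenever } z<z'. \tag{4}$$
*Then $i=j$.*

**Proof:** Suppose that $i\ne j$, and take even values $a<b<c<e$. Define points $P,Q$ by
$$P_i=Q_j=b-1,\qquad P_j=Q_i=c+1,$$
with all other coordinates equal to $b$. Both lie strictly between $\mathbf a$ and $\mathbf e$. The leading rays give
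$$u(P)<u(\mathbf b),\qquad u(Q)>u(\mathbf c),\qquad v(Q)<v(P).$$
Together with (4), these imply
$$\begin{aligned}u(\mathbf c)-u(\mathbf b)&<u(Q)-u(\mathbf a)\le v(Q)-v(\mathbf a)<v(P)-v(\mathbf a)\\&\le r\big(u(P)-u(\mathbf a)\big)<r\big(u(\mathbf b)-u(\mathbf a)\big),\\[4pt] u(\mathbf c)-u(\mathbf b)&<u(\mathbf e)-u(P)\le v(\mathbf e)-v(P)<v(\mathbf e)-v(Q)\\&\le r\big(u(\mathbf e)-u(Q)\big)<r\big(u(\mathbf e)-u(\mathbf c)\big).\end{aligned}$$
So the increase of $u$ over the middle interval is less than $r$ times its increase over either neighbouring interval.

Consider the $2r+4$ positive increases of $u$ between consecutive even diagonal points from $2$ to $4r+10$. The smallest has at least $r+2$ others on one side. Take the nearest $r+1$ of these as the middle interval. Their sum is at least $r+1$ times the smallest increase, a contradiction. $\square$

We can now prove the main result.

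**Theorem 4.4** *For all $r,D,n$ there is an $N$ with the following property. For every $\phi:[N]^D\to\mathbb R^r$ there are a subgrid $S$ of side $n$ and a template $T$ with at most $r$ leaves such that, for every $w\in\mathbb R^r$, one of the following holds:*

- *$\langle w,\phi\rangle$ vanishes on $S$;*
- *some $T$-tree $g$ satisfies $g(z)\langle w,\phi(z)\rangle>0$ for all $z\in S$ outside at most $r-1$ slices.*

**Proof:** Take $\alpha_1,\dots,\alpha_L$ from Lemma 4.1. The case $L=0$ is immediate. For $k<l$, put $u_{kl}=\log(\alpha_l/\alpha_k)$. By (2), Lemma 4.2 applies to each $u_{kl}$ in turn. We use it with $2^M>r^2$.

Next colour each 2-chain $z<z'$ by the ordering, including ties, of the numbers
$$u_{k,k+1}(z')-u_{k,k+1}(z),\qquad 1\le k<L. \tag{5}$$
Pass to a subgrid of side at least $\max(n,4r+10)$ on which this ordering is constant.

*The template.* We build a template with leaves $p,\dots,q$ recursively, starting from $1,\dots,L$. If $p<q$, choose $k\in\{p,\dots,q-1\}$ for which (5) is largest. Let $i$ be the ray that Lemma 4.2 assigned to $u_{k,k+1}$.

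Let $p\le k'\le k<l'\le q$. The increase of $u_{k'l'}$ along a 2-chain is a sum of fewer than $r$ positive terms (5), and the $k$-th is the largest. So (4) holds with $u=u_{k,k+1}$ and $v=u_{k'l'}$. By Lemma 4.3, the ray assigned to $u_{k'l'}$ is also $i$.

Label the current node with $i$. Give it the left leaves $p,\dots,k$ and the right leaves $k+1,\dots,q$, and recurse. In the resulting template $T$, any leaf $k$ in the left subtree and any leaf $l$ in the right subtree of a node labelled $i$ satisfy
$$z_i<z'_i\quad\Longrightarrow\quad\frac{\alpha_l(z')}{\alpha_k(z')}>r^2\,\frac{\alpha_l(z)}{\alpha_k(z)} . \tag{6}$$

*The thresholds.* Write $\langle w,\phi\rangle=\sum_kc_k\alpha_k$, and suppose that not all $c_k$ vanish. At a node labelled $i$, let $A_0(z)$ and $A_1(z)$ be the maxima of $|c_k|\alpha_k(z)$ over the left and right subtrees. If one of them vanishes identically, use an infinite threshold that sends every point to the other side.

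Otherwise let $z_i<z'_i$. Apply (6) to a leaf $l$ attaining $A_1(z)$ and a leaf $k$ attaining $A_0(z')$. This gives
$$\frac{A_1(z')}{A_0(z')}>r^2\,\frac{A_1(z)}{A_0(z)} .$$
Let the threshold $t$ be the least value of $z_i$ among the points with $A_1\ge A_0/r$, or $\infty$ if there are none. Then $A_0>rA_1$ wherever $z_i<t$, and $A_1>rA_0$ wherever $z_i>t$.

Discard the slice $z_i=t$ for each of the $L-1$ inner nodes. Every remaining point reaches a leaf $k$ whose term $|c_k|\alpha_k(z)$ is more than $r$ times each other term. That term determines the sign of the sum. Giving each leaf $k$ with $c_k\neq0$ the sign of $c_k$, and restricting to side $n$, completes the proof. $\square$

A scale-free class is as rich on a subgrid as it is anywhere else. For such classes, Theorem 4.4 therefore reverses Proposition 3.2.

**Theorem 4.5** *Every scale-free class $\mathcal H$ of step functions on $\mathbb R^D$ satisfies*
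$$\dim_\epsilon(\mathcal H)=\operatorname{tree}_\epsilon(\mathcal H)\qquad\text{for all }0\le\epsilon<1/2 .$$

**Proof:** By Proposition 3.2, it suffices to find a suitable template when $r=\dim_\epsilon(\mathcal H)$ is finite. For each $n$, apply Theorem 4.4 to the map that Definition 2.1 provides on $[N]^D$. This gives a subgrid $S_n$ and a template. There are finitely many templates with at most $r$ leaves, so one template $T$ occurs for infinitely many $n$. We consider only these $n$.

Fix $h\in\mathcal H$ and a finitely supported distribution $\mu$. After adding redundant breakpoints, the breakpoints of $h$ cut every ray into the same number $s$ of intervals. Divide each side of $S_n$ into $s$ consecutive blocks of at least $\lfloor n/s\rfloor$ values. As $\mathcal H$ is scale-free, it contains a function $h'$ that takes, on each product of blocks, the value of $h$ on the corresponding product of intervals.

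Choose a representative of each block uniformly at random. Let $\rho:\mathbb R^D\to S_n$ replace each coordinate by the representative corresponding to its interval. Then $h'\circ\rho=h$. Let $\mu'$ be the distribution of $\rho(z)$, where $z\sim\mu$ is independent of $\rho$. Every slice has $\mu'$-probability at most $1/\lfloor n/s\rfloor$.

Some $w$ has error at most $\epsilon$ for $h'$ under $\mu'$. The function $\langle w,\phi\rangle$ cannot vanish on all of $S_n$, since zeros count as errors. Hence some $T$-tree $g$ has error at most $\epsilon+r/\lfloor n/s\rfloor$ for $h'$ under $\mu'$.

For some outcome of $\rho$, the same bound holds for the error of $g\circ\rho$ on $h$ under $\mu$. Now $g\circ\rho$ is a $T$-tree whose thresholds are breakpoints of $h$ or infinite. There are only finitely many such trees. Letting $n$ grow shows that one of them has error at most $\epsilon$. $\square$

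By Example 2.1, the statistics (1) of a smallest template thus have the least possible dimension for separating any class of ray concepts. A second consequence concerns communication matrices.

**Corollary 4.6** *Let $f:\{0,1\}^D\to\{\pm1\}$ be arbitrary. For all sufficiently large $N$, the sign-rank of*
$$\Big(f\big([z_1\ge y_1],\dots,[z_D\ge y_D]\big)\Big)_{y,z\in[N]^D}$$
*equals the least number of leaves of a decision tree for $f$.*

**Proof:** As $y$ ranges over $\mathbb R^D$, these functions of $z$ form a scale-free class $\mathcal H$. The sign-ranks are nondecreasing in $N$, with supremum $\dim_0(\mathcal H)$. A decision tree for $f$ gives a template for $\mathcal H$. Conversely, restrict each $z_i$ to one value on either side of $y_i$. A $T$-tree that is correct on these points gives a decision tree for $f$ with no more leaves. Theorem 4.5 completes the proof. $\square$

Unbounded-error communication complexity is the logarithm of sign-rank, up to an additive constant (Paturi & Simon, 1986). So it too is determined for all these matrices.

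**Example 4.1** The parity of $D$ threshold tests on different rays has dimension exactly $2^D$.

A majority vote of $2k-1$ such tests has dimension exactly $\binom{2k}{k}$. Its minimal positive and maximal negative inputs must all reach different leaves. Querying the votes in order until the outcome is decided attains this number.

## 5. Separating Box Concepts

We now return to $\mathcal B_{m,d}$. Put $D=2d$. Describe a box $[a,b]$ by $\theta=(-a,b)$ and an instance $x$ by $y=(-x,x)$. The instance lies in the box if and only if $\theta\ge y$ coordinatewise. Each bag $X$ thus defines a step function $h_X$ of $\theta$, and $\dim_0(\mathcal B_{m,d})$ is $\dim_0$ of the class of these functions.

**Lemma 5.1** *For all $m,d\ge1$,*
$$\dim_0(\mathcal B_{m,d})\le\min\left\{(2d+1)\,(2d+1)!\,\lceil\sqrt m\,\rceil^{2d},\ \binom{m+2d}{2d}\right\}.$$

**Proof:** For the first bound we use the partition of Overmars and Yap (1991). Let $q=\lceil\sqrt m\,\rceil$. We cut rays $1,\dots,D$ in turn into intervals $[s,t)$. Within a region, call an instance $y$ *undecided* on an already processed ray $j$ if $y_j$ lies in the interior of that ray's interval.

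We maintain two properties. At most $q$ instances are undecided on each processed ray, and no instance is undecided on two of them. In each current region, cut ray $i$ at the following places:

- every $q$-th of the sorted values $y_i$;
- the value $y_i$ of every instance that is already undecided.

This preserves both properties and uses at most $iq$ cuts. Padding with infinite thresholds makes the template independent of the bag.

At the end there are at most $\prod_{i=1}^D(iq+1)\le(D+1)!\,q^D$ regions. In each, the membership of any one instance depends on at most one test. So $h_X$ is there a disjunction of tests $\theta_j\ge t_j$, one for each ray, with $t_j\in[-\infty,\infty]$. A fixed template with $D+1$ leaves computes every such disjunction. Proposition 3.2 gives the first bound.

For the second bound we clear denominators, as in Beigel et al. (1995). Given finitely many bags and boxes, renumber each ray so that the $y_i$ are even integers, the $\theta_i$ are odd integers, and all tests are preserved. Take $B>\max(D,m)$ and put $S_y(\theta)=\sum_iB^{y_i-\theta_i}$. This is at most $D/B$ if $\theta\ge y$, and at least $B$ otherwise. Hence
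$$\Big(\sum_y\frac1{S_y(\theta)}-1\Big)\prod_yS_y(\theta)$$
has the sign $h_X(\theta)$, where $y$ ranges over the instances of $X$. It is a polynomial of degree at most $m$ in the $D$ quantities $B^{-\theta_i}$, so it involves at most $\binom{m+D}{D}$ monomials. $\square$

**Lemma 5.2** *Let $d\ge2$. If $k_1,\dots,k_d$ are nonnegative integers with sum at most $m$, then*
$$\dim_0(\mathcal B_{m,d})\ge\prod_{i=1}^d(k_i+1).$$
*If $m\le d$, then also $\dim_0(\mathcal B_{m,d})\ge\lfloor d/m\rfloor^m$.*

**Proof:** Restrict to boxes with the origin in their interior, so that $\theta\in(0,\infty)^D$. Increasing bijections of the $2d$ half-axes can be chosen independently, and they map bags to bags. After identifying $(0,\infty)$ with $\mathbb R$, the functions $h_X$ therefore form a scale-free class. By Theorem 4.5, it suffices to bound the number of leaves needed for one bag.

The points that reach a given leaf form a product of intervals, which is closed under coordinatewise maxima. Two negative points whose maximum is positive must therefore reach different leaves.

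For the first bound we use a standard configuration with many maximal empty boxes (see Kaplan et al., 2008). Read indices modulo $d$, and let $X$ consist of the points
$$s\,e_i-(k_i+1-s)\,e_{i+1},\qquad 1\le i\le d,\quad 1\le s\le k_i .$$
For each choice of $t_i\in\{0,\dots,k_i\}$, take the box with
$$b_i=t_i+\tfrac12,\qquad -a_{i+1}=k_i-t_i+\tfrac12 .$$
It misses $X$, since containing point $(i,s)$ would require both $s\le t_i$ and $s\ge t_i+1$. If two choices have $t_i<t'_i$, the maximum of their parameter vectors describes a box containing point $(i,t_i+1)$. All these boxes therefore reach different leaves.

For the second bound, let $X$ consist of the indicator vectors of $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. Take the boxes with $a_i=-1$ and $b_i=2$ for all $i$, except that $b_i=1/2$ at one coordinate of each block. There are $\lfloor d/m\rfloor^m$ of them. Each misses $X$, while the maximum of any two meets it. $\square$

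**Theorem 5.3** *For fixed $d\ge2$,*
$$\dim_0(\mathcal B_{m,d})=\Theta(m^d).$$
*For all $m\ge1$ and $d\ge2$, with absolute constants,*
$$\log\dim_0(\mathcal B_{m,d})=\Theta\left(\log\binom{m+d}{d}\right).$$

**Proof:** The first claim follows from Lemma 5.1 and from Lemma 5.2 with $k_i=\lfloor m/d\rfloor$.

For the second, put $s=\min(m,d)$ and $t=\max(m,d)$. Lemma 5.2 gives the lower bound $\max(2,\lfloor t/s\rfloor)^s$. Its logarithm is $\Theta(s\log(2t/s))$, and so are the logarithms of $\binom{m+d}{d}$ and $\binom{m+2d}{2d}$. $\square$

The exponential cost remains when errors are allowed.

**Theorem 5.4** *Let $d\ge2$, $0\le\epsilon<1/2$ and $k=\min(m,\lfloor d/2\rfloor)$. Then*
$$\dim_\epsilon(\mathcal B_{m,d})\ge2^{(1-2\epsilon)k}.$$

**Proof:** For $z\in(0,\infty)^{2k}$, form a bag of $k$ instances. Instance $j$ has the values $z_{2j-1},z_{2j}$ in coordinates $2j-1,2j$, and zeros elsewhere. On a finite set of such bags, boxes with lower corner $0$ realize every function
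$$z\mapsto\bigvee_{j=1}^k\big(z_{2j-1}<b_{2j-1}\ \wedge\ z_{2j}<b_{2j}\big),\qquad b\in(0,\infty)^{2k}.$$
These functions form a scale-free class. Apply Theorem 4.5 and restrict each ray to two values, one on either side of its bound. It remains to bound the number $r$ of leaves of a Boolean decision tree that computes a disjunction of $k$ disjoint pairs with error at most $\epsilon$.

Draw a negative input by setting each pair independently and uniformly to $01$ or $10$. Obtain a positive input from it by setting one uniformly chosen pair to $11$. We use the equal mixture of these two distributions.

A leaf whose path queries $p$ different pairs is reached by the negative input with probability $0$ or $2^{-p}$. The expected number of pairs queried is therefore the entropy of the leaf reached, which is at most $\log r$.

With probability at least $1-(\log r)/k$, the chosen pair is not queried on the negative input. Both inputs then reach the same leaf, and one of them is misclassified. Hence $2\epsilon\ge1-(\log r)/k$. $\square$

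## 6. Conclusions and Future Work

For scale-free classes of step functions, linear classifiers with $r$ freely chosen features have exactly the power of one tree template with $r$ leaves. This identifies statistics of minimal dimension for ray concepts. It also shows that the economy of the minimax statistic is special to a single bound. Boxes in fixed dimension $d\ge2$ need $\Theta(m^d)$ statistics, although their VC dimension grows only logarithmically in $m$.

The results concern the dimension of linear representations. They do not restrict infinite-dimensional kernels, and the statistics of Section 3 may have very small margins.

The lower bounds also use attributes with a Ramsey-sized number of distinct values. Some dependence on precision is unavoidable. An $m$-term DNF of width $d$ is the sign of a polynomial of degree $O(\sqrt d\log m)$ (Klivans & Servedio, 2004). On binary attributes, $2^{O(\sqrt d\,\log m\log d)}$ statistics therefore suffice for boxes when $m,d\ge2$.

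Two questions remain open. One is how much precision is needed before the dimension reaches the tree size. The other is whether a bound of the form $m^{\Omega(d)}$ survives a constant error when $m$ is much larger than $d$.
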